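\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\pre}{\mathrm{pre}}

\title{Policy Iteration for Fine-tuning Diffusion Models:\\ A Short Proof of Regularity and Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-tuning a diffusion model toward a reward can be posed as a discrete-time stochastic control problem with a Kullback--Leibler penalty. Han, Razaviyayn, and Xu showed that their policy iteration algorithm (PI-FT) solves this problem at a linear rate. Most of their proof is spent showing that the optimal and computed value functions stay smooth. We give a short, self-contained proof of their theorem, with the same hypotheses and constants. One Bellman step is a Moreau envelope. After $m$ inner iterations, the gradient of the computed value differs from the envelope formula by a sum of $m$ terms, each a product of more than $m$ contracting matrices applied to a bounded vector. Summing a geometric series and its derivative gives the regularity of the iterates, and letting $m\to\infty$ gives that of the optimal solution. A single scalar recursion then yields both error bounds. We also remove the explicit dependence on the dimension from the condition on the penalty.
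\end{abstract}

\section{Introduction}

A diffusion model generates a sample through a sequence of noisy steps directed by a learned score function \cite{Ho20}. To adapt a trained model to a new task, one can change the score so that the final sample earns a high reward, while a Kullback--Leibler (KL) penalty keeps the new model near the old one \cite{Fan}. This is a control problem with continuous states and actions, and its objective is in general not concave.

Han, Razaviyayn, and Xu \cite{HRX} proved that, when the penalty is large enough, their algorithm PI-FT nevertheless converges linearly to the optimal control. The algorithm moves backward in time and runs a fixed-point iteration at each step. That iteration contracts if the value function computed at the preceding stage has a gradient with a small enough Lipschitz constant. The difficulty is to bound this constant uniformly in the number of iterations. A computed value function is not a maximum, so the envelope theorem does not apply, and its gradient involves the Jacobian of the whole inner loop.

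\subsection*{Our work and contributions.}
We give a simpler proof of the main result of \cite{HRX}, Theorem 3.1 there and Theorem~\ref{thm:main} here.\footnote{Statement numbers for \cite{HRX} refer to the arXiv version dated August 2025.} It covers arbitrary noise schedules and iteration counts, and it recovers the original constants. It also proves the accompanying well-posedness result, \cite[Theorem 2.8]{HRX}. No result of \cite{HRX} is used.

The proof rests on one observation. The increments of the inner loop and its Jacobian are both built from the same family of matrices, namely Hessians averaged along segments between iterates. As a result, the error in the envelope formula after $m$ iterations is exactly
\[
\sum_{n=m+1}^{2m}P_n\nabla g,
\]
where $g$ is the smoothed continuation value and $P_n$ is a product of $n$ matrices from this family. The size and the Lipschitz constant of each term can be read off from the number of factors. This removes the two longest parts of the original proof. We need no coupled recursions comparing Hessians and Jacobians at consecutive iterations. We also need no separate regularity analysis of the optimal control, because the exact problem is the case $m=\infty$ of the same lemma.

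\subsection*{Related literature.}

\paragraph{Fine-tuning of diffusion models.}
Reward-based fine-tuning by reinforcement learning was developed in \cite{Black,Fan}, among other works. The formulation, algorithm, and constants studied here are due to \cite{HRX}. We keep three ingredients of that paper: Gaussian integration by parts, the chain-rule splitting \eqref{eq:chain}, and the contraction property of the update. We are not aware of another proof of their theorem.

\paragraph{Continuous-time control.}
Tang and Zhou \cite{Tang} treat fine-tuning as entropy-regularized control in continuous time, and Mou \cite{Mou} proves statistical guarantees with function approximation in that setting. Policy iteration for entropy-regularized controlled diffusions is analyzed in \cite{Ma,Jiao}. These works concern different algorithms.

\paragraph{Differentiating through an iteration.}
The envelope and its gradient formula go back to Moreau \cite{Moreau}. Convergence of the derivatives of a contracting iteration is studied by Gilbert \cite{Gilbert} and Grazzi et al.\ \cite{Grazzi}. Writing the Jacobian of an inner loop with products of Hessians, and bounding Lipschitz constants factor by factor, is familiar in meta-learning \cite{Ji,Fallah}. Closest to our expansion is an observation of Ablin, Peyr\'e, and Moreau \cite{Ablin}: for least squares, differentiating through $m$ gradient steps gives the envelope formula at step $2m$. Our identity can be viewed as a nonlinear counterpart.

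\subsection*{Notations and Organization.}
We write $|\cdot|$ for the Euclidean norm and the induced operator norm. For a map $f$ on $\R^d$, let $\|f\|=\sup_x|f(x)|$, let $\Lip(f)$ be its Lipschitz constant, and let $Df$ be its Jacobian. We call $f$ \emph{$(G,H)$-regular} if it is $C^1$ with $\|Df\|\le G$ and $\Lip(Df)\le H$. By the chain rule,
\begin{equation}\label{eq:compose}
f \text{ is $(G,H)$-regular and } b \text{ is $(A,B)$-regular}
\quad\Longrightarrow\quad
f\circ b \text{ is $(AG,\,A^2H+BG)$-regular}.
\end{equation}
Section~\ref{sec:setup} describes the control problem and proves the one-step lemma and well-posedness. Section~\ref{sec:alg} proves convergence. Section~\ref{sec:disc} compares the proof and the statement with those of \cite{HRX}.

\section{Problem set-up and regularity results}\label{sec:setup}

\subsection{Problem set-up}

\paragraph{Dynamics.}
For $0\le t<T$, fix $\alpha_t\in(0,1)$ and $\sigma_t,\beta_t>0$. Let $Y_0,W_0,\dots,W_{T-1}$ be independent standard Gaussian vectors in $\R^d$. A policy is a sequence of measurable maps $u_t:\R^d\to\R^d$, and it generates
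\[
Y_{t+1}=\frac{Y_t+(1-\alpha_t)u_t(Y_t)}{\sqrt{\alpha_t}}+\sigma_tW_t.
\]
The pre-trained model corresponds to a given score, $u_t=s_t^\pre$. Put
\[
c_t=\frac{1-\alpha_t}{\sqrt{\alpha_t}},\qquad
\tau_t=\frac{\sigma_t^2}{\beta_t},\qquad
b_t(y)=\frac{y}{\sqrt{\alpha_t}}+c_ts_t^\pre(y).
\]
Then $Y_{t+1}=b_t(Y_t)+\Delta_t+\sigma_tW_t$, where $\Delta_t=c_t(u_t-s_t^\pre)(Y_t)$ is the shift of the conditional mean caused by fine-tuning.

\paragraph{Stochastic control formulation.}
The terminal state earns the mean reward $r(Y_T)$. Step $t$ costs $\beta_t$ times the KL divergence between the controlled and pre-trained transitions. Both are Gaussian with covariance $\sigma_t^2I$, so this divergence is $|\Delta_t|^2/(2\sigma_t^2)$. The optimal value function is therefore
\begin{equation}\label{eq:value}
V_t^*(y)=\sup_{u}\ \E\Big[r(Y_T)-\sum_{\ell=t}^{T-1}\frac{|\Delta_\ell|^2}{2\tau_\ell}\,\Big|\,Y_t=y\Big].
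\end{equation}
If we take the conditional mean $z=b_t(y)+c_t(u-s_t^\pre(y))$ as the decision variable, the Bellman equation reads
\begin{equation}\label{eq:bellman}
V_t(y)=\sup_{z\in\R^d}\Big\{\E V_{t+1}(z+\sigma_tW_t)-\frac{|z-b_t(y)|^2}{2\tau_t}\Big\},\qquad V_T=r.
\end{equation}
Up to sign, the right side is a Moreau envelope evaluated at $b_t(y)$.

\subsection{Regularity and well-posedness}

The hypotheses on the data are those of \cite[Assumptions 2.6 and 2.7]{HRX}.

\begin{Assumption}[Smoothness of the reward and the score]\label{ass}
The reward $r$ is $(L_0^r,L_1^r)$-regular, and each $s_t^\pre$ is $(L_{0,t}^s,L_{1,t}^s)$-regular.
\end{Assumption}

Fix $\lambda_t\in(0,1)$ and a number $\mu\ge\sqrt{2/\pi}$, and set
\[
q_t=1-\lambda_t,\qquad \kappa_t=\frac{\mu}{\sigma_t},\qquad
A_t=\frac{1+(1-\alpha_t)L_{0,t}^s}{\sqrt{\alpha_t}},\qquad B_t=c_tL_{1,t}^s.
\]
Thus $b_t$ is $(A_t,B_t)$-regular. Starting from $L_{i,T}^{V^*}=L_i^r$ for $i=0,1$, define
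\begin{align*}
L_{0,t}^{V^*}&=A_tL_{0,t+1}^{V^*}, &
L_{1,t}^{V^*}&=\frac{A_t^2}{\lambda_t}L_{1,t+1}^{V^*}+B_tL_{0,t+1}^{V^*},\\
L_{0,t}^{u^*}&=\frac1{\lambda_t}\Big(L_{0,t}^s+\frac{q_t}{1-\alpha_t}\Big), &
L_{1,t}^{u^*}&=\frac1{c_t}\Big(\frac{B_t}{\lambda_t}+\frac{\kappa_tq_tA_t^2}{\lambda_t^3}\Big).
\end{align*}
The choice $\mu=\E|W_0|$ is allowed, since one coordinate of $W_0$ already has absolute mean $\sqrt{2/\pi}$. With this choice, the constants above and in Section~\ref{sec:alg} are exactly those of \cite{HRX}. To pass between the two notations, use the definition of $A_t$ and the identity
\[
\frac{1+(1-\alpha_t)L_{0,t}^{u^*}}{\sqrt{\alpha_t}}=\frac{A_t}{\lambda_t}.
\]

\begin{Theorem}[Regularity and well-posedness; cf.\ {\cite[Theorem 2.8]{HRX}}]\label{thm:wp}
Let Assumption~\ref{ass} hold, and suppose that $\tau_tL_{1,t+1}^{V^*}\le q_t$ for every $t<T$.
\begin{enumerate}[(i)]
\item The sequence $(V_t^*)$ is the unique solution of \eqref{eq:bellman}, and $V_t^*$ is $(L_{0,t}^{V^*},L_{1,t}^{V^*})$-regular.
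\item Exactly one policy $u^*$ attains \eqref{eq:value} for all $t$ and $y$. It satisfies
\begin{equation}\label{eq:foc}
u_t^*(y)=s_t^\pre(y)+\frac{\tau_t}{c_t}\,\E\nabla V_{t+1}^*\Big(\frac{y+(1-\alpha_t)u_t^*(y)}{\sqrt{\alpha_t}}+\sigma_tW_t\Big).
\end{equation}
\item The map $u_t^*$ is $(L_{0,t}^{u^*},L_{1,t}^{u^*})$-regular.
\end{enumerate}
\end{Theorem}

Both this theorem and the convergence theorem come from a lemma about a single time step. Fix $t$ and drop it from the notation. Given a continuation value $V:\R^d\to\R$, define
\begin{equation}\label{eq:iter}
g(z)=\E V(z+\sigma W),\qquad z_0(x)=x,\qquad z_{k+1}(x)=x+\tau\nabla g(z_k(x)).
\end{equation}
The value and the control that result from stopping at step $m$ are given by
\begin{equation}\label{eq:Fm}
F_m(x)=g(z_m(x))-\frac{|z_m(x)-x|^2}{2\tau},\qquad
V^{(m)}=F_m\circ b,\qquad u^{(m)}=s^\pre+\frac{z_m\circ b-b}{c}.
\end{equation}
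We also use \eqref{eq:Fm} for $m=\infty$, with $z_\infty=\lim_k z_k$.

\begin{Lemma}[One step]\label{lem}
Let Assumption~\ref{ass} hold, and let $V$ be $(G,H)$-regular with $\tau H\le q$. Then $z_\infty(x)$ exists and is the unique maximizer of $z\mapsto g(z)-|z-x|^2/(2\tau)$. The following statements hold for $0\le m\le\infty$, and the terms containing $q^{m+1}$ are to be replaced by zero when $m=0$ or $m=\infty$.
\begin{enumerate}[(i)]
\item The function $F_m$ is $C^1$, and $\nabla F_m=\nabla g\circ z_m+\rho_m$ with
\[
\|\rho_m\|\le\frac{Gq^{m+1}}{\lambda},\qquad
\Lip(\rho_m)\le\kappa\Big(\frac{m+2}{\lambda^2}+\frac{q}{\lambda^3}\Big)Gq^{m+1}.
\]
\item The function $V^{(m)}$ is regular with the constants
\[
AG+\frac{A}{\lambda}Gq^{m+1}
\qquad\text{and}\qquad
\frac{A^2}{\lambda}H+BG+\Big(cL_1^{u^*}+(m+2)\frac{\kappa A^2}{\lambda^2}\Big)Gq^{m+1}.
\]
\item The map $u^{(m)}$ is $(L_0^{u^*},L_1^{u^*})$-regular.
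\end{enumerate}
\end{Lemma}

We first bound arbitrary products of averaged Hessians, and then write $\rho_m$ as a sum of such products. The rest follows by taking a limit and composing with $b$.

\begin{proof}
\underline{Step 1: Products of averaged Hessians.}
We have $\nabla g(z)=\E\nabla V(z+\sigma W)$. Differentiating the Gaussian density in this convolution gives
\[
\nabla^2g(z)\,v=\sigma^{-1}\E\big[\langle W,v\rangle\nabla V(z+\sigma W)\big].
\]
Since $\E|\langle W,v\rangle|=\sqrt{2/\pi}\,|v|\le\mu|v|$, these two formulas imply
\[
\|\nabla g\|\le G,\qquad \|\nabla^2g\|\le\min\{H,\kappa G\},\qquad \Lip(\nabla^2g)\le\kappa H.
\]
In particular each $z_k$ is $C^1$ and $\Lip(z_{k+1})\le1+q\Lip(z_k)$, so $\Lip(z_k)\le1/\lambda$. The symmetric matrices
\[
Q_{i,j}(x)=\tau\int_0^1\nabla^2g\big((1-\theta)z_i(x)+\theta z_j(x)\big)\,d\theta
\]
therefore satisfy $\|Q_{i,j}\|\le q$ and $\Lip(Q_{i,j})\le q\kappa/\lambda$. Likewise $\|\nabla g\|\le G$ and $\Lip(\nabla g)\le G\kappa/\lambda$. If $P$ is any product of $n$ of the matrices $Q_{i,j}$, then varying one factor at a time gives
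\begin{equation}\label{eq:product}
\Lip(P)\le\frac{\kappa}{\lambda}\,nq^n,\qquad
\|P\nabla g\|\le Gq^n,\qquad
\Lip(P\nabla g)\le\frac{\kappa}{\lambda}\,(n+1)Gq^n.
\end{equation}

\underline{Step 2: The expansion.}
Let $m<\infty$. By \eqref{eq:iter}, we have $z_{k+2}-z_{k+1}=Q_{k,k+1}(z_{k+1}-z_k)$ and $Dz_{k+1}=I+Q_{k,k}Dz_k$, with $z_1-z_0=\tau\nabla g$ and $Dz_0=I$. Hence
\begin{equation}\label{eq:unroll}
\frac{z_{m+1}-z_m}{\tau}=Q_{m-1,m}\cdots Q_{0,1}\nabla g,\qquad
Dz_m-I=\sum_{k=0}^{m-1}Q_{m-1,m-1}\cdots Q_{k,k}.
\end{equation}
Differentiating $F_m$ and using $\tau\nabla g(z_m)=z_{m+1}-x$, we find
\begin{equation}\label{eq:chain}
\nabla F_m=(Dz_m)^\top\nabla g(z_m)-(Dz_m-I)^\top\frac{z_m-x}{\tau}
=\nabla g(z_m)+(Dz_m-I)^\top\frac{z_{m+1}-z_m}{\tau}.
\end{equation}
The last term is $\rho_m$. Transposition only reverses a product of symmetric matrices, so \eqref{eq:unroll} yields
\begin{equation}\label{eq:expansion}
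\rho_m=\sum_{n=m+1}^{2m}P_n\nabla g,\qquad\text{where $P_n$ is a product of $n$ of the matrices $Q_{i,j}$.}
\end{equation}
In particular $\rho_0=0$. Part (i) for finite $m$ now follows from \eqref{eq:product} and
\[
\sum_{n>m}q^n=\frac{q^{m+1}}{\lambda},\qquad
\sum_{n>m}(n+1)q^n=\Big(\frac{m+2}{\lambda}+\frac{q}{\lambda^2}\Big)q^{m+1}.
\]

\underline{Step 3: The limit.}
By \eqref{eq:unroll}, $\|z_{m+1}-z_m\|\le\tau Gq^m$. Thus $z_m$ converges uniformly to a $(1/\lambda)$-Lipschitz map with $z_\infty=x+\tau\nabla g(z_\infty)$. This equation makes $z_\infty(x)$ a critical point of $z\mapsto g(z)-|z-x|^2/(2\tau)$. That function is strongly concave because $\tau H<1$, so $z_\infty(x)$ is its unique maximizer. Moreover, $F_m\to F_\infty$ pointwise and, by Step 2, $\nabla F_m\to\nabla g\circ z_\infty$ uniformly. This proves (i) for $m=\infty$.

\underline{Step 4: Composition with $b$.}
By (i), $F_m$ is $(G+\|\rho_m\|,\,H/\lambda+\Lip(\rho_m))$-regular. Applying \eqref{eq:compose} and recalling that $cL_1^{u^*}=B/\lambda+\kappa qA^2/\lambda^3$ gives (ii).

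For (iii), first let $m<\infty$. Summing over the products in \eqref{eq:unroll} gives $\|Dz_m-I\|\le q/\lambda$ and, by \eqref{eq:product}, $\Lip(Dz_m)\le\kappa q/\lambda^3$. The first bound shows that $\|Du^{(m)}\|\le L_0^s+Aq/(c\lambda)=L_0^{u^*}$. Since $cu^{(m)}(y)=z_m(b(y))-y/\sqrt\alpha$, the second bound and \eqref{eq:compose} show that $\Lip(Du^{(m)})\le L_1^{u^*}$. Regularity passes to the uniform limit $u^{(\infty)}$ by the Arzel\`a--Ascoli theorem, applied to the derivatives on compact sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
Equation \eqref{eq:bellman} determines $V_T,\dots,V_0$ in turn. Apply Lemma~\ref{lem} with $V=V_{t+1}$ and $m=\infty$. By backward induction, $V_t=V^{(\infty)}$ is $(L_{0,t}^{V^*},L_{1,t}^{V^*})$-regular. The supremum in \eqref{eq:bellman} is attained only by the control $u_t^*:=u^{(\infty)}$, which has the regularity in (iii). The fixed-point equation for $z_\infty$ is \eqref{eq:foc}, with $V_{t+1}$ in place of $V_{t+1}^*$.

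It remains to make the usual verification. Start any policy from $Y_t=y$. Since $r$ and the $b_\ell$ are Lipschitz, $|r(Y_T)|$ and all $|Y_\ell|$ are bounded by a constant times $1+|y|+\sum_k(|W_k|+|\Delta_k|)$. The penalty is quadratic, so the expected payoff is $-\infty$ unless every $\Delta_k$ is square integrable. In the square-integrable case every $V_\ell(Y_\ell)$ is integrable, and \eqref{eq:bellman} gives
\[
\E V_\ell(Y_\ell)\ge\E V_{\ell+1}(Y_{\ell+1})-\frac{\E|\Delta_\ell|^2}{2\tau_\ell},
\]
with equality exactly when $u_\ell(Y_\ell)=u_\ell^*(Y_\ell)$ almost surely. The shifts $\Delta_\ell$ of the policy $u^*$ are bounded. Summing over $\ell$ therefore shows that $V_t^*=V_t$, that $u^*$ is optimal, and that any policy optimal from $(t,y)$ has $u_t(y)=u_t^*(y)$.
\end{proof}

\section{The algorithm and its convergence analysis}\label{sec:alg}

\subsection{The PI-FT algorithm}

The algorithm of \cite{HRX} iterates \eqref{eq:foc} a prescribed number of times, using the value function already computed in place of $V_{t+1}^*$.\footnote{The pseudocode in \cite{HRX} initializes at $m=0$ but prints the loop as starting at $m=1$. We perform $m_t$ updates starting at $m=0$, as their analysis does.}

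\begin{algorithm}[H]
\caption{PI-FT \cite{HRX}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose integers $m_0,\dots,m_{T-1}\ge0$ and put $V_T^{(m_T)}=r$.
\FOR{$t=T-1,\dots,0$}
\STATE Starting from $u_t^{(0)}=s_t^\pre$, compute for $m=0,\dots,m_t-1$
\[
u_t^{(m+1)}(y)=s_t^\pre(y)+\frac{\tau_t}{c_t}\,\E\nabla V_{t+1}^{(m_{t+1})}\Big(\frac{y+(1-\alpha_t)u_t^{(m)}(y)}{\sqrt{\alpha_t}}+\sigma_tW_t\Big).
\]
\STATE For $m=m_t$, evaluate
\[
V_t^{(m)}(y)=\E V_{t+1}^{(m_{t+1})}\Big(\frac{y+(1-\alpha_t)u_t^{(m)}(y)}{\sqrt{\alpha_t}}+\sigma_tW_t\Big)-\frac{c_t^2}{2\tau_t}\big|u_t^{(m)}(y)-s_t^\pre(y)\big|^2.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The conditional mean under $u_t^{(m)}$ is $b_t(y)+c_t(u_t^{(m)}-s_t^\pre)(y)$. It starts at $x=b_t(y)$ and follows \eqref{eq:iter} with $V=V_{t+1}^{(m_{t+1})}$. Thus $u_t^{(m)}$ and $V_t^{(m)}$ are the functions \eqref{eq:Fm} for this $V$.

\subsection{Convergence analysis}

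Starting from $L_{i,T}^{\bar V}=L_i^r$ for $i=0,1$, define
\begin{align*}
L_{0,t}^{\bar V}&=A_tL_{0,t+1}^{\bar V}+\frac{A_t}{\lambda_t}L_{0,t+1}^{\bar V}\,q_t,\\
L_{1,t}^{\bar V}&=\frac{A_t^2}{\lambda_t}L_{1,t+1}^{\bar V}+B_tL_{0,t+1}^{\bar V}
+\max_{m\ge1}\Big\{\Big(c_tL_{1,t}^{u^*}+(m+2)\frac{\kappa_tA_t^2}{\lambda_t^2}\Big)L_{0,t+1}^{\bar V}\,q_t^{m+1}\Big\},\\
C_{1,t}&=\frac{A_t}{\lambda_t},\qquad\qquad
C_{2,t}=\frac{A_t}{\lambda_t}L_{0,t+1}^{\bar V}+A_tL_{0,t+1}^{V^*}.
\end{align*}

\begin{Theorem}[Linear convergence; cf.\ {\cite[Theorem 3.1]{HRX}}]\label{thm:main}
Let Assumption~\ref{ass} hold, and suppose that $1-\frac{\sigma_t^2}{\beta_t}L_{1,t+1}^{\bar V}\ge\lambda_t$ for every $t<T$. Put $E_t=\|\nabla V_t^{(m_t)}-\nabla V_t^*\|$. Then, for every $t<T$, the output of Algorithm~\ref{alg} satisfies
\begin{align}
\|u_t^{(m_t)}-u_t^*\|&\le\Big((1-\lambda_t)^{m_t}L_{0,t+1}^{V^*}+\lambda_t^{-1}E_{t+1}\Big)\frac{\sqrt{\alpha_t}\,(1-\lambda_t)}{(1-\alpha_t)L_{1,t+1}^{V^*}},\label{eq:uerr}\\
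E_t&\le\sum_{k=t}^{T-1}\Big(\prod_{\ell=t}^{k-1}C_{1,\ell}\Big)C_{2,k}(1-\lambda_k)^{m_k+1}.\label{eq:Verr}
\end{align}
Moreover, $V_t^{(m_t)}$ is $(L_{0,t}^{\bar V},L_{1,t}^{\bar V})$-regular and $u_t^{(m_t)}$ is $(L_{0,t}^{u^*},L_{1,t}^{u^*})$-regular.
\end{Theorem}

With $M$ iterations at every time step, both errors are $O((1-\min_t\lambda_t)^M)$. The case $\mu=\E|W_0|$ is the theorem of \cite{HRX}; this number is of order $\sqrt d$. The case $\mu=\sqrt{2/\pi}$ gives the same error bounds under a condition on $\beta_t$ in which $d$ does not appear. The proof gives \eqref{eq:uerr} with its last fraction replaced by $\tau_t/c_t$, which is no larger and remains meaningful if $L_{1,t+1}^{V^*}=0$.

\begin{proof}
\underline{Step 1: Regularity.}
The hypothesis says that $\tau_tL_{1,t+1}^{\bar V}\le q_t$. Hence the regularity claims follow by backward induction from Lemma~\ref{lem}(ii) and (iii), with $V=V_{t+1}^{(m_{t+1})}$ and $(G,H)=(L_{0,t+1}^{\bar V},L_{1,t+1}^{\bar V})$. Comparing the defining recursions gives $L_{i,t}^{V^*}\le L_{i,t}^{\bar V}$ for $i=0,1$, so Theorem~\ref{thm:wp} applies as well.

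\underline{Step 2: Errors.}
Fix $t$ and write $m=m_t$. Let $g,z_k,\rho_m$ be the objects of Lemma~\ref{lem} for $V=V_{t+1}^{(m_{t+1})}$. Let $g^*,z^*$ denote $g,z_\infty$ for $V=V_{t+1}^*$. Then $\|\nabla g-\nabla g^*\|\le E_{t+1}$ and $z^*=x+\tau_t\nabla g^*(z^*)$. The numbers $e_k=\|z_k-z^*\|/\tau_t$ thus satisfy
\[
e_0\le L_{0,t+1}^{V^*},\qquad
e_{k+1}=\|\nabla g\circ z_k-\nabla g^*\circ z^*\|\le q_te_k+E_{t+1},
\]
and consequently
\begin{equation}\label{eq:ek}
e_k\le q_t^kL_{0,t+1}^{V^*}+\lambda_t^{-1}E_{t+1}\qquad(k\ge0).
\end{equation}
By \eqref{eq:Fm}, $\|u_t^{(m)}-u_t^*\|\le\tau_te_m/c_t$. Since $\tau_tL_{1,t+1}^{V^*}\le q_t$, the case $k=m$ of \eqref{eq:ek} proves \eqref{eq:uerr}. Next, Lemma~\ref{lem}(i) gives
\[
\nabla V_t^{(m)}-\nabla V_t^*=(Db_t)^\top\big[(\nabla g\circ z_m-\nabla g^*\circ z^*+\rho_m)\circ b_t\big].
\]
The case $k=m+1$ of \eqref{eq:ek} therefore yields
\[
E_t\le A_t\big(e_{m+1}+\lambda_t^{-1}L_{0,t+1}^{\bar V}q_t^{m+1}\big)\le C_{1,t}E_{t+1}+C_{2,t}q_t^{m+1}.
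\]
As $E_T=0$, this proves \eqref{eq:Verr}.
\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{Comparison with the original proof}

The argument in \cite{HRX} has three stages.

The first (Theorem 2.8 there) shows in turn that the implicitly defined control $u_t^*$ is Lipschitz, differentiable, and gradient Lipschitz, and then differentiates $V_t^*$ through it. Here the gradient of $V_t^*$ comes from the limit in Step 3 of Lemma~\ref{lem}. Our error bounds use no derivative of $u_t^*$, and they do not use part (iii) of the lemma.

The second (Lemma 3.2 there) repeats the Lipschitz estimates for the iterates. It then bounds, through coupled recursions, the change between consecutive iterations of four quantities: the smoothed gradient, its derivative in $y$, the smoothed Hessian, and the Jacobian of the control. Here \eqref{eq:product} and \eqref{eq:expansion} replace that stage. We never estimate the difference between Hessians or Jacobians at two iterations.

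The third (Lemmas 3.3 and 3.4 there) propagates the errors by contraction. We keep this idea, and the two error bounds become two consecutive cases of \eqref{eq:ek}.

\subsection{The error $E_t$ is a supremum}

The statement of \cite[Theorem 3.1]{HRX} displays $E_t$ with a free variable $y$, whereas their Lemma 3.3, from which it is derived, takes $E_{t+1}$ to be a bound valid for all $y$. We have followed the lemma. No strength is lost, because \eqref{eq:uerr} is false if the control error and $E_{t+1}$ are both evaluated at one point $y$.

To see this, take $d=1$, $T=2$, $r=\sin$, constant scores, $m_1=1$, and any $\beta_t$ allowed by the theorem. At time $1$ we have $g=a\sin$ with $0<\tau_1a<1$, and $F_1(x)=F_\infty(x)$ exactly when $\cos z_1(x)=\cos x$. This holds at $x=\pi/2$ and fails at $x=0$. Hence $h=V_1^{(1)}-V_1^*$ is periodic and not constant. Choose $y$ with $h'(y)=0$. Choose $\zeta$ with $\E h'(\zeta+\sigma_0W_0)\ne0$, which is possible because Gaussian smoothing multiplies Fourier coefficients by positive numbers. Finally, choose the constant $s_0^\pre$ so that $b_0(y)=\zeta-\tau_0\E (V_1^*)'(\zeta+\sigma_0W_0)$. Then $\zeta$ is the optimal conditional mean at $(0,y)$, but it is not the fixed point of the inner loop. Thus $u_0^{(m_0)}(y)$ does not tend to $u_0^*(y)$ as $m_0\to\infty$, although the gradient error at $y$ is zero.

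\section{Conclusion}

The regularity of the PI-FT iterates and of the optimal solution both follow from the expansion \eqref{eq:expansion}. With that regularity in hand, linear convergence is a scalar contraction estimate. The scope is otherwise that of \cite{HRX}: expectations are computed exactly, and the required penalty can grow exponentially with the number of remaining steps.

\begin{thebibliography}{99}

\bibitem{Ablin}
P.~Ablin, G.~Peyr\'e, and T.~Moreau.
Super-efficiency of automatic differentiation for functions defined as a minimum.
In \emph{International Conference on Machine Learning}, 2020. arXiv:2002.03722.

\bibitem{Black}
K.~Black, M.~Janner, Y.~Du, I.~Kostrikov, and S.~Levine.
Training diffusion models with reinforcement learning.
In \emph{International Conference on Learning Representations}, 2024.

\bibitem{Fallah}
A.~Fallah, K.~Georgiev, A.~Mokhtari, and A.~Ozdaglar.
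On the convergence theory of debiased model-agnostic meta-reinforcement learning.
arXiv:2002.05135, 2020.

\bibitem{Fan}
Y.~Fan, O.~Watkins, Y.~Du, H.~Liu, M.~Ryu, C.~Boutilier, P.~Abbeel, M.~Ghavamzadeh, K.~Lee, and K.~Lee.
Reinforcement learning for fine-tuning text-to-image diffusion models.
\emph{Advances in Neural Information Processing Systems}, 36, 2023.

\bibitem{Gilbert}
J.~C. Gilbert.
Automatic differentiation and iterative processes.
\emph{Optimization Methods and Software}, 1(1):13--21, 1992.

\bibitem{Grazzi}
R.~Grazzi, L.~Franceschi, M.~Pontil, and S.~Salzo.
On the iteration complexity of hypergradient computation.
In \emph{International Conference on Machine Learning}, 2020. arXiv:2006.16218.

\bibitem{HRX}
Y.~Han, M.~Razaviyayn, and R.~Xu.
Stochastic control for fine-tuning diffusion models: Optimality, regularity, and convergence.
In \emph{International Conference on Machine Learning}, PMLR 267:21844--21870, 2025. arXiv:2412.18164.

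\bibitem{Ho20}
J.~Ho, A.~Jain, and P.~Abbeel.
Denoising diffusion probabilistic models.
\emph{Advances in Neural Information Processing Systems}, 33:6840--6851, 2020.

\bibitem{Ji}
K.~Ji, J.~Yang, and Y.~Liang.
Theoretical convergence of multi-step model-agnostic meta-learning.
arXiv:2002.07836, 2020.

\bibitem{Jiao}
Y.~Jiao, P.~Wu, J.~Z. Yang, R.~Zhang, and T.~Zhou.
Policy and value iteration for entropy-regularized stochastic control.
arXiv:2611.34002, 2026.

\bibitem{Ma}
J.~Ma, G.~Wang, and J.~Zhang.
On convergence analysis of policy iteration algorithms for entropy-regularized stochastic control problems.
arXiv:2406.10959, 2024.

\bibitem{Moreau}
J.-J. Moreau.
Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299, 1965.

\bibitem{Mou}
W.~Mou.
Is RL fine-tuning harder than regression? A PDE learning approach for diffusion models.
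arXiv:2509.02528, 2025.

\bibitem{Tang}
W.~Tang and F.~Zhou.
Fine-tuning of diffusion models via stochastic control: entropy regularization and beyond.
arXiv:2403.06279, 2024.

\end{thebibliography}

\end{document}
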